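\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\cF}{{\cal F}}
\newcommand{\cD}{{\cal D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the $6.12903$ Approximation for\\Euclidean k-Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Euclidean $k$-Means asks for $k$ centers that minimize the total squared distance from $n$ given points to their nearest centers. Grandoni, Ostrovsky, Rabani, Schulman and Venkat showed that it has a deterministic polynomial-time $6.12903$ approximation. Their analysis of the Lagrangian relaxation is brief, but to open only $k$ centers they depend on a long and intricate procedure of Ahmadian et al.\ [FOCS'17, SICOMP'20].

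This note gives a short, self-contained proof of the same result. We soften the opening rule of the Jain--Vazirani algorithm, so that its output is stable under inverse-polynomial changes of the facility price. The dual constraints then hold only approximately, and we show that a single recentering step compensates for this.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An instance of Euclidean $k$-Means consists of a collection $\cD$ of $n$ points (\emph{demands}) in $\mathbb{R}^\ell$, with rational coordinates, and an integer $1\leq k\leq n$. Both $k$ and $\ell$ are part of the input. Write $d(p,q)$ for the Euclidean distance, $c(p,q)=d^2(p,q)$, and $c(p,S)=\min_{i\in S}c(p,i)$. The task is to find a set $S\subseteq\mathbb{R}^\ell$ of at most $k$ \emph{centers} that minimizes $\cost(S)=\sum_{j\in\cD}c(j,S)$. We denote the minimum by $\OPT$.

The problem is APX-hard \cite{ACKS15}, and local search approximates it within $9+\eps$ \cite{KMNPSW04}. Ahmadian et al.~\cite{ANSW20} reached $6.357$ by adapting the primal-dual method of Jain and Vazirani \cite{JV01}, and Grandoni et al.~\cite{GORSV22} sharpened one case of that analysis to obtain $6.12903$. Smaller ratios are known by now. Cohen-Addad et al.~\cite{CEMN22} obtained $5.912$, again building on \cite{ANSW20}. Greedy dual fitting gave $5.83$ \cite{CCG25}, then $4+\eps$ \cite{CCG26}, and then $3+\ln 2+\eps$ \cite{ACC26}. Iterative randomized rounding gave $4+\eps$ \cite{BGH26a} and then $11/3+\eps$ \cite{BGH26b}.

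A major difficulty in this line of work is to pass, with negligible loss, from a price on centers to a hard bound on their number. For this step \cite{GORSV22} and \cite{CEMN22} rely on the procedure of \cite{ANSW20} that gradually transforms a dual solution for one price into a dual solution for the next. The description and analysis of that procedure take up most of a sixty-page paper. The greedy algorithms of \cite{CCG25,CCG26} open some extra centers, and need a second algorithm for instances whose optimum is sensitive to $k$. The rounding algorithms of \cite{BGH26a,BGH26b} are easy to analyze if $k$ centers in expectation suffice. To enforce the bound they preprocess the fractional solution, modify the random process so that it opens $k+O(1)$ centers, and apply an extension of the reduction of Li and Svensson \cite{LS16}.

We give a proof of the main theorem of \cite{GORSV22} that uses none of these tools (see Section \ref{sec:main}). Let
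$$
\delta:=1+\frac12\left(\sqrt[3]{3+2\sqrt2}+\sqrt[3]{3-2\sqrt2}\right)\simeq 2.1777
\qquad\text{and}\qquad
\rho:=(1+\sqrt\delta)^2<6.12903.
$$

\begin{theorem}[\cite{GORSV22}]\label{thr:main}
For every constant $\eps>0$, Euclidean $k$-Means can be approximated within a factor $\rho+\eps$ in deterministic polynomial time.
\end{theorem}

As in \cite{GORSV22}, the guarantee holds against the standard linear program, whose value we denote by $\LP$ (see Section \ref{sec:prelim}).

\begin{theorem}\label{thr:lp}
For every constant $\eps>0$ there is a deterministic polynomial-time algorithm that, given $\cD$, $k$ and a finite set $\cF\subseteq\mathbb{Q}^\ell$ containing all the demands, finds $S\subseteq \cF$ with $|S|\leq k$ and $\cost(S)\leq(\rho+\eps)\LP$.
\end{theorem}

The proof has two new ingredients. The first is a dual-growth phase with $O(\log n)$ rounds, in which the opening time of a facility depends gradually on how much it is paid. One round amplifies a perturbation by only a constant factor, so the whole phase amplifies it only polynomially. Hence we can run the phase from scratch for each price on a polynomial grid, and neighboring prices automatically give close solutions.

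The drawback is that a facility of price $\lambda$ may be overpaid by a small constant fraction of $\lambda$. Summed over $k$ facilities, this error can be far larger than $\LP$. The second ingredient shows that the error is harmless once each open facility is moved to the best position in a tiny ball around it.

The rest comes from earlier work, and we reprove what we need. The dual growth is modeled on \cite{JV01}. Geometric levels for the duals, the pruning rule, and the idea of updating a maximal independent set so that it loses at most one element at a time are from \cite{ANSW20}. Lemma \ref{lem:prune} is the analysis of \cite{ANSW20} as refined in \cite{GORSV22}. Our separate treatment of points very close to an open facility is similar in spirit to the dense facilities of \cite{ANSW20}, the isolated pairs of \cite{CKM19} and the robust centers of \cite{FLNS21}. The only outside result that we use is that linear programs can be solved in polynomial time.

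\subsection{Preliminaries}
\label{sec:prelim}

We call the points of $\cF$ \emph{facilities} and write $[z]^+=\max\{0,z\}$. The standard relaxation is
$$
\LP=\min\Big\{\sum_{i\in\cF,\,j\in\cD}x_{ij}\,c(j,i)\;:\;\sum_{i\in\cF}x_{ij}\geq 1\ \ \forall j,\quad 0\leq x_{ij}\leq y_i\ \ \forall i,j,\quad \sum_{i\in\cF}y_i\leq k\Big\}.
$$

Theorem \ref{thr:main} follows from Theorem \ref{thr:lp} by a sampling argument of Inaba et al.~\cite{IKI94}. Fix an integer $q\geq 1$, and let $\cF$ consist of the averages of $q$ demands, with repetitions allowed. This set contains the demands and has size at most $n^q$. If $C$ is an optimal cluster with centroid $\mu$, and $m$ is the average of $q$ independent uniform samples from $C$, then
$$
\mathbb{E}\sum_{j\in C}c(j,m)=\sum_{j\in C}c(j,\mu)+|C|\cdot\mathbb{E}\,c(m,\mu)=\Big(1+\frac1q\Big)\sum_{j\in C}c(j,\mu).
$$
Hence $\LP\leq(1+1/q)\OPT$, and it suffices to take $q$ to be a large constant.

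We use weak duality in the following form. For any $\lambda,\kappa\geq0$ and $v\in\mathbb{R}_{\geq0}^{\cD}$,
\begin{equation}\label{eq:duality}
\sum_{j\in\cD}[v_j-\kappa\, c(j,o)]^+\leq\lambda\quad\forall o\in\cF
\qquad\Longrightarrow\qquad
\sum_{j\in\cD}v_j\leq\kappa\,\LP+\lambda k.
\end{equation}
To see this, take an optimal $(x,y)$ and sum $x_{oj}v_j\leq \kappa\, x_{oj}c(j,o)+y_o[v_j-\kappa\, c(j,o)]^+$ over $o$ and $j$.

For a price $\lambda>0$ and a positive function $\alpha$ on $\cD$, the \emph{load} $L_i(\alpha,\lambda)$ of a facility $i$ is the unique $L>0$ such that
$$
\sum_{j\in\cD}[\alpha(j)/L-c(j,i)]^+=\lambda.
$$
Thus load $1$ means that the usual dual constraint of $i$ is tight. The load is at most $z$ if and only if $\sum_{j\in C}(\alpha(j)/z-c(j,i))\leq\lambda$ for all $C\subseteq\cD$. Therefore
\begin{equation}\label{eq:load}
L_i(\alpha,\lambda)=\max_{C\subseteq\cD}\ \frac{\sum_{j\in C}\alpha(j)}{\lambda+\sum_{j\in C}c(j,i)}.
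\end{equation}
In particular the load is monotone and homogeneous in $\alpha$, and changing $\lambda$ by some factor changes it by at most that factor. It is easy to compute, since the maximum is attained by a prefix of the demands sorted by $c(j,i)/\alpha(j)$.

Finally, our constants satisfy
\begin{equation}\label{eq:const}
\frac2\delta+\frac1{2\rho}=1.
\end{equation}
Indeed, the two cube roots in the definition of $\delta$ have product $1$, so $(2\delta-2)^3=6+3(2\delta-2)$, that is, $\delta(2\delta-3)^2=4$. Hence $z=\sqrt\delta$ satisfies $2z^3-3z-2=0$. Multiplying by $z+2$ gives $2(z^2-2)(1+z)^2=z^2$, which is \eqref{eq:const}.

\section{A Simpler Approximation for Euclidean $k$-Means}
\label{sec:main}

This section proves Theorem \ref{thr:lp}. Section \ref{sec:algorithm} describes an algorithm for a fixed price, that is, for Facility Location. Section \ref{sec:prune} gives the known analysis of its pruning phase. Sections \ref{sec:recenter} and \ref{sec:growth} analyze the two new phases. Section \ref{sec:kMeans} varies the price until $k$ facilities are open.

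Throughout, $\eta\in(0,1/5]$ is a small rational constant that depends only on $\eps$, and
$$
\gamma:=\eta^5/140,\qquad \kappa:=(1-\eta)^{-2}<2.
$$

\subsection{A Primal-Dual Algorithm with Soft Opening Times}
\label{sec:algorithm}

A \emph{family} is a finite nonempty set $W$ of pairs $(i,t)$, where $i\in\cF$ and $t>0$ is thought of as an opening time. A facility may appear in several pairs. As in \cite{JV01}, the dual value of a point is the first time at which it reaches an open facility:
$$
\alpha_W(p):=\min_{(i,t)\in W}\max\{t,c(p,i)\}\qquad (p\in\mathbb{R}^\ell).
$$
The function $\sqrt{\alpha_W}$ is $1$-Lipschitz, being a minimum of $1$-Lipschitz functions. We say that $W$ is \emph{$\lambda$-balanced} if
$$
L_o(\alpha_W,\lambda)\leq1+4\gamma\ \text{ for all }o\in\cF,
\qquad\text{and}\qquad
L_i(\alpha_W,\lambda)\geq1\ \text{ for all }(i,t)\in W.
$$
The first phase below constructs a balanced family. The other two turn any balanced family into a solution.

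\paragraph{Dual growth.} Let $\theta_h=(1+\gamma)^h$, let $H$ be the least integer with $\theta_H\geq8n^2$, and let
$$
\xi:=1\big/\big\lceil 2\theta_H(4/\gamma)^H/\gamma\big\rceil.
$$
Since $H=O(\log n)$, the integer $1/\xi$ is polynomial in $n$. Let $\varphi(z)$ be $\min\{1,[z-1-\gamma]^+/\gamma\}$, rounded down to a multiple of $\xi$. So $\varphi$ is a ramp, equal to $0$ up to $1+\gamma$ and to $1$ from $1+2\gamma$ on. The rounding only serves to keep the numbers short.

Given a price $\lambda\in[n,4n^2]$, start with $t^0_i=\infty$ for all $i\in\cF$, and define recursively
\begin{equation}\label{eq:growth}
\alpha^h(j):=\min\Big\{\theta_h,\ \min_{i\in\cF}\max\{t^h_i,c(j,i)\}\Big\},
\qquad
t^{h+1}_i:=\min\Big\{t^h_i,\ \frac{\theta_h}{\varphi(L_i(\alpha^h,\lambda))}\Big\}.
\end{equation}
Here and below $1/0=\infty$ and $1/\infty=0$. In words, a facility whose load has reached $1+2\gamma$ opens at once, while one with a slightly smaller load is scheduled to open later. The output is $W_\lambda:=\{(i,t^H_i):t^H_i<\infty\}$.

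\paragraph{Pruning.} Two distinct pairs $(i,t),(i',t')$ of a family $W$ \emph{conflict} if $c(i,i')\leq\delta\min\{t,t'\}$. Take any maximal conflict-free set $I\subseteq W$, and let $S$ be the set of its facilities. Pairs with the same facility conflict, so $|S|=|I|$.

\paragraph{Recentering.} Let $a=\sqrt{\alpha_W}$. For each $i\in S$ define its \emph{core} $K_i$ and its set $B_i$ of allowed positions by
$$
K_i:=\{j\in\cD: d(j,i)\leq\eta\,a(i)\},\qquad B_i:=\{o\in\cF: d(o,i)\leq\eta^2a(i)\}.
$$
Choose $\mu_i\in B_i$ so as to minimize $\sum_{j\in K_i}c(j,\mu_i)$, and output $S^*:=\{\mu_i:i\in S\}$.

\subsection{The Analysis of Pruning in \cite{ANSW20,GORSV22}}
\label{sec:prune}

Let $S$ be obtained by pruning an arbitrary family $W$, and let $\alpha=\alpha_W$. For a demand $j$, let $N(j)=\{i\in S:c(j,i)<\alpha(j)\}$. If $(i,t)\in I$ and $i\in N(j)$, then $t\geq\alpha(j)$ by the definition of $\alpha_W$. As $I$ is conflict-free,
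\begin{equation}\label{eq:sep}
c(i,i')>\delta\,\alpha(j)\qquad\text{for all distinct }i,i'\in N(j).
\end{equation}

\begin{lemma}\label{lem:prune}
Every demand $j$ satisfies $\ c(j,S)/\rho+\sum_{i\in S}[\alpha(j)-c(j,i)]^+\leq\alpha(j)$.
\end{lemma}

\begin{proof}
Let $s=|N(j)|$ and $\Delta=\sum_{i\in N(j)}c(j,i)$. The left-hand side equals $c(j,S)/\rho+s\alpha(j)-\Delta$.

\medskip\noindent\textbf{Case A: $s=0$.} Let $(i,t)\in W$ attain $\alpha(j)$, so that $t\leq\alpha(j)$ and $c(j,i)\leq\alpha(j)$. This pair is in $I$ or conflicts with a pair of $I$, so $c(i,S)\leq\delta t$. The triangle inequality gives $c(j,S)\leq(1+\sqrt\delta)^2\alpha(j)=\rho\,\alpha(j)$.

\medskip\noindent\textbf{Case B: $s=1$.} The claim follows from $c(j,S)\leq\Delta$.

\medskip\noindent\textbf{Case C: $s\geq2$.} By \eqref{eq:sep} and by expanding the squares,
$$
s(s-1)\delta\,\alpha(j)\leq\sum_{i,i'\in N(j)}c(i,i')=2s\Delta-2\Big\|\sum_{i\in N(j)}(i-j)\Big\|^2\leq2s\Delta.
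$$
Moreover $c(j,S)\leq\Delta/2$. By \eqref{eq:const}, $\Delta-c(j,S)/\rho\geq2\Delta/\delta\geq(s-1)\alpha(j)$.
\end{proof}

\subsection{The Analysis of Recentering}
\label{sec:recenter}

The point of the next lemma is that $\lambda k$ and $\lambda|S|$ have the same coefficient, although the loads are only controlled up to $1+4\gamma$.

\begin{lemma}\label{lem:recenter}
If $W$ is $\lambda$-balanced then, for any choice of $I$ in the pruning phase,
$$
\cost(S^*)\leq\frac{\kappa\rho}{1-\eta}\Big(\kappa\,\LP+\lambda(k-|S|)\Big).
$$
\end{lemma}

\begin{proof}
Write $\alpha=\alpha_W$, $a=\sqrt\alpha$ and $L_o=L_o(\alpha,\lambda)$. We begin with two facts about a facility $i\in S$, a position $o\in B_i$ and a demand $j$.
\begin{itemize}
\item[(a)] Suppose $j\in K_i$. Then $a(j)\geq(1-\eta)a(i)\geq4\eta\,a(i)$, so $d(j,i)\leq a(j)/4$ and $d(j,o)\leq a(j)/2$. Any other facility of $N(j)$ would be within distance $\frac54a(j)<\sqrt\delta\,a(j)$ of $i$, contrary to \eqref{eq:sep}. Hence $N(j)=\{i\}$. In particular $c(j,S)=c(j,i)$, and the cores are disjoint.
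\item[(b)] Suppose $j\notin K_i$. Then $d(o,i)\leq\eta\,d(j,i)$, so $c(j,o)$ and $c(j,i)$ are within a factor $\kappa$ of each other.
\end{itemize}

Give each demand a charge $e_j\in[0,c(j,S)]$ as follows. Outside the cores let $e_j=c(j,S)$. Inside $K_i$ choose any such charges with $\sum_{j\in K_i}e_j=\sum_{j\in K_i}c(j,\mu_i)$. This is possible by (a), because $i\in B_i$ was a candidate for $\mu_i$. Applying (b) to each demand outside the cores and its nearest facility in $S$, we get $\cost(S^*)\leq\kappa\sum_je_j$.

For $i\in S$ let $\beta_{ij}=[\alpha(j)/L_i-c(j,i)]^+$. Then $\sum_j\beta_{ij}=\lambda$ by the definition of load, and $\beta_{ij}\leq[\alpha(j)-c(j,i)]^+$ because $L_i\geq1$. Define
$$
v_j:=\frac{1-\eta}{\rho}\,e_j+\sum_{i\in S}\beta_{ij},
\qquad\text{so that}\qquad
\sum_{j\in\cD}v_j\geq\frac{1-\eta}{\kappa\rho}\,\cost(S^*)+\lambda|S|.
$$
By \eqref{eq:duality}, it remains to show that $\sum_j[v_j-\kappa\,c(j,o)]^+\leq\lambda$ for each $o\in\cF$.

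\medskip\noindent\textbf{Case A: $o$ is in no $B_i$.} Here the connection costs absorb the excess load. Let $j$ be a demand and let $i\in S$ be nearest to $j$. Since $a(i)<d(o,i)/\eta^2$,
$$
a(j)\leq a(i)+d(j,i)\leq\frac{d(j,o)+2d(j,i)}{\eta^2}.
$$
By Cauchy--Schwarz, $c(j,o)+c(j,S)\geq\eta^4\alpha(j)/5$. Lemma \ref{lem:prune} gives $v_j\leq\alpha(j)-\eta\,c(j,S)/\rho$. Since $\rho<7$ and $\kappa\geq1+\eta$,
$$
v_j-\kappa\,c(j,o)\leq\alpha(j)-c(j,o)-\frac\eta7\big(c(j,o)+c(j,S)\big)\leq(1-4\gamma)\alpha(j)-c(j,o).
$$
As $L_o\leq1+4\gamma$, this is at most $\alpha(j)/L_o-c(j,o)$. The positive parts of the latter terms sum to $\lambda$.

\medskip\noindent\textbf{Case B: $o\in B_i$ for some $i\in S$.} Here we compare with the payments to $i$. For $j\notin K_i$, Lemma \ref{lem:prune} and (b) give
$$
v_j-\beta_{ij}\leq\alpha(j)-[\alpha(j)-c(j,i)]^+\leq c(j,i)\leq\kappa\,c(j,o),
$$
so $[v_j-\kappa\,c(j,o)]^+\leq\beta_{ij}$. For $j\in K_i$, fact (a) and $L_i\leq2$ give $v_j\leq e_j+\beta_{ij}$ and $\beta_{ij}\geq\alpha(j)/2-\alpha(j)/16\geq c(j,o)$, so $[v_j-\kappa\,c(j,o)]^+\leq\beta_{ij}+e_j-c(j,o)$. Summing over all demands and using the choice of $\mu_i$,
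\[
\sum_{j\in\cD}[v_j-\kappa\,c(j,o)]^+\leq\lambda+\sum_{j\in K_i}\big(c(j,\mu_i)-c(j,o)\big)\leq\lambda.\qedhere
\]
\end{proof}

\subsection{The Analysis of Dual Growth}
\label{sec:growth}

We first consider one price, and then compare two neighboring prices.

\begin{lemma}\label{lem:growth}
Let $\lambda\in[n,4n^2]$. Then $L_i(\alpha^h,\lambda)\leq1+4\gamma$ for all $i\in\cF$ and $h\leq H$, and $L_i(\alpha^H,\lambda)\geq1+\gamma$ for all $(i,t)\in W_\lambda$. Moreover $W_\lambda$ is nonempty, and $\alpha_{W_\lambda}(j)=\alpha^H(j)<2\lambda$ for all $j\in\cD$.
\end{lemma}

\begin{proof}
If $t_i^{h+1}\neq t_i^h$, then both are at least $\theta_h$. Hence $\alpha^h=\min\{\theta_h,\alpha^{h+1}\}$, and in particular $\alpha^h\leq\alpha^{h+1}\leq(1+\gamma)\alpha^h$.

We prove the upper bound by induction on $h$. Initially $\alpha^0\equiv1$, and all loads are at most $n/\lambda\leq1$. If $L_i(\alpha^h,\lambda)\leq1+2\gamma$, then $L_i(\alpha^{h+1},\lambda)\leq(1+\gamma)(1+2\gamma)\leq1+4\gamma$. Otherwise $t_i^{h+1}\leq\theta_h$. In that case every demand with $\alpha^{h+1}(j)>c(j,i)$ has $\alpha^{h+1}(j)\leq t_i^{h+1}\leq\theta_h$, and thus $\alpha^{h+1}(j)=\alpha^h(j)$. Consequently
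$$
\sum_{j\in\cD}\Big[\frac{\alpha^{h+1}(j)}{1+4\gamma}-c(j,i)\Big]^+\leq\sum_{j\in\cD}\Big[\frac{\alpha^{h}(j)}{1+4\gamma}-c(j,i)\Big]^+\leq\lambda,
$$
which completes the induction.

A facility gets a finite opening time only when its load exceeds $1+\gamma$, and loads never decrease. This gives the lower bound. Finally, each demand $j$ is also a facility, so \eqref{eq:load} with $i=j$ and $C=\{j\}$ gives $\alpha^H(j)\leq(1+4\gamma)\lambda<2\lambda\leq\theta_H$. Hence the minimum defining $\alpha^H(j)$ is attained by a pair of $W_\lambda$.
\end{proof}

\begin{lemma}\label{lem:stable}
Let $\lambda$ and $\bar\lambda=\lambda+\xi$ lie in $[n,4n^2]$. Then every $W$ with $W_{\bar\lambda}\subseteq W\subseteq W_\lambda\cup W_{\bar\lambda}$ is $\bar\lambda$-balanced.
\end{lemma}

\begin{proof}
Use bars for the run with price $\bar\lambda$. We compare the reciprocals of the opening times: let $E_h=\max_{i}|1/t_i^h-1/\bar t_i^{\,h}|$, so that $E_0=0$. Taking reciprocals in \eqref{eq:growth} only exchanges minima and maxima, so $|1/\alpha^h(j)-1/\bar\alpha^h(j)|\leq E_h$. Since $\alpha^h(j)$ and $\bar\alpha^h(j)$ are at most $\theta_h$, they are within a factor $1+\theta_hE_h$ of each other. The two prices are within a factor $1+\xi$. By \eqref{eq:load}, the loads $L_i(\alpha^h,\lambda)$ and $L_i(\bar\alpha^h,\bar\lambda)$ are within a factor
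$$
R_h:=(1+\theta_hE_h)(1+\xi)\leq1+\theta_h(2E_h+\xi).
$$
Both loads are at most $2$, so they differ by at most $\theta_h(4E_h+2\xi)$. Now
$$
1/t_i^{h+1}=\max\big\{1/t_i^h,\ \varphi(L_i(\alpha^h,\lambda))/\theta_h\big\}
\qquad\text{and}\qquad
|\varphi(z)-\varphi(z')|\leq|z-z'|/\gamma+\xi.
$$
Hence $E_{h+1}\leq(4E_h+2\xi)/\gamma+\xi$, which implies $E_{h+1}+\xi\leq(4/\gamma)(E_h+\xi)$. Thus $E_H+\xi\leq(4/\gamma)^H\xi$, and $R_H\leq1+\gamma$ by the choice of $\xi$.

By Lemma \ref{lem:growth} we have $\min\{\alpha^H,\bar\alpha^H\}\leq\alpha_W\leq\bar\alpha^H$ on $\cD$. The second inequality gives $L_o(\alpha_W,\bar\lambda)\leq1+4\gamma$ for all $o\in\cF$. The first gives $\alpha_W\geq\max\{\alpha^H,\bar\alpha^H\}/(1+\theta_HE_H)$, and therefore
$$
L_i(\alpha_W,\bar\lambda)\geq\max\big\{L_i(\alpha^H,\lambda),\,L_i(\bar\alpha^H,\bar\lambda)\big\}\big/R_H.
$$
For $(i,t)\in W$ the maximum is at least $1+\gamma$ by Lemma \ref{lem:growth}, so this load is at least $1$.
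\end{proof}

\subsection{From a Fixed Price to k-Means}
\label{sec:kMeans}

We can now prove Theorem \ref{thr:lp}. If the demands occupy at most $k$ distinct locations, we open all of them. Otherwise $\LP>0$, since a solution of value $0$ needs $y_i\geq1$ at each such location. We compute $\LP$ and choose the unit of length so that $\LP=2n^2$. The algorithm needs only squared distances, and these remain rational.

\paragraph{The lowest price.} Start with $\lambda=n$ and $W=W_n$, and prune $W$ to get $I$ and $S$. By Lemmas \ref{lem:prune} and \ref{lem:growth}, $\cost(S)\leq\rho\sum_j\alpha_W(j)\leq2\rho n^2=\rho\,\LP$. If $|I|\leq k$ we return $S$. So assume that $|I|>k$.

\paragraph{Raising the price.} We raise the price to $4n^2$ in steps of $\xi$. To go from $\lambda$ to $\bar\lambda=\lambda+\xi$, we first add all of $W_{\bar\lambda}$ to $W$, and then delete the pairs of $W_\lambda\setminus W_{\bar\lambda}$ one at a time. After each of these operations we replace $I$ by $I\cap W$, and extend it greedily to a maximal conflict-free subset of $W$. An operation decreases $|I|$ by at most one, and by Lemma \ref{lem:stable} it leaves $W$ balanced for the price $\bar\lambda$.

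At the last price, Lemma \ref{lem:recenter} gives $0\leq2\kappa n^2+4n^2(k-|I|)$. As $\kappa<2$, this forces $|I|\leq k$. Hence $|I|=k$ after some operation. At that moment we recenter and return $S^*$. It has at most $k$ facilities, and Lemma \ref{lem:recenter} gives
$$
\cost(S^*)\leq\frac{\rho}{(1-\eta)^5}\,\LP\leq(\rho+\eps)\LP
$$
for $\eta$ small enough.

\paragraph{Running time.} There are $O(n^2/\xi)$ prices. Each one takes $O(\log n)$ rounds of \eqref{eq:growth} and at most $|\cF|+1$ operations. Every finite opening time has the form $\theta_h/(m\xi)$ with $h<H$ and an integer $1\leq m\leq1/\xi$, so all numbers have polynomial bit length. The algorithm is therefore deterministic and runs in polynomial time. This proves Theorem \ref{thr:lp}, and with it Theorem \ref{thr:main}.

\end{document}
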